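\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\def\E{{\bf E}}
\def\P{{\bf P}}
\def\M{{\bf M}}
\def\Y{{\bf Y}}
\def\Z{{\bf Z}}
\def\Chi{{\bf 1}}
\def\d{\mathrm{d}}
\def\i{\mathrm{i}}
\newcommand{\cR}{{\cal R}}
\newcommand{\cK}{{\cal K}}
\newcommand{\cL}{{\cal L}}
\newcommand{\cU}{{\cal U}}
\newcommand{\fm}{\mathfrak{m}}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\dist}{\operatorname{dist}}

\title{Non-parametric estimation in a semimartingale regression model
without dependence conditions.\\
Sharp oracle inequalities for almost every period}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

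\begin{abstract}
A periodic function is observed on $[0,n]$ in a semimartingale noise whose
stochastic integrals are centred and have bounded variances. Nothing is assumed
about mixing, stationarity, martingale structure or the shape of the spectrum.
We construct a procedure which, for every such noise and almost every period,
satisfies a sharp oracle inequality. If $\mu$ harmonics are estimated and the noise
has $p$ moments, $2\le p\le 3$, the remainder is $\mu^{(3-p)/2}n^{-1+o(1)}$, and no
estimator has a better exponent. Three moments are therefore the exact threshold for
attaining Pinsker's bound adaptively on the whole Sobolev scale. Two moments suffice
outside an event of vanishing probability. Exceptional periods do occur, even when
all moments are bounded.
\end{abstract}

\noindent{\sl Keywords}: Non-parametric regression; Semimartingale noise; Sharp
oracle inequality; Adaptive efficiency; Almost every period; Divisor function.

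\medskip
\noindent{\sl AMS Subject Classifications}: Primary: 62G08; Secondary: 62G05,
62M15, 42A45.

\section{Introduction}\label{sec:In}

Let the observations follow the continuous time regression equation
\begin{equation}\label{In.1}
\d y_t=S(\omega t)\,\d t+\d\xi_t\,,\qquad 0\le t\le n\,.
\end{equation}
The real $1$-periodic function $S\in\cL_2[0,1]$ is unknown and the frequency
$\omega$ is known. We take $\omega\in[1,2]$, since other frequencies are reached by
changing the unit of time. The noise $(\xi_t)_{t\ge0}$ is a square integrable
semimartingale with an unknown law, which depends neither on $S$ nor on $\omega$.
We assume that there is a constant $\sigma^*$ such that, for all $n$ and all non-random
$f\in\cL_2[0,n]$, the integral $I_n(f)=\int_0^nf\,\d\xi$ is defined and
\begin{equation}\label{In.2}
\E I_n(f)=0\,,\qquad \E I_n^2(f)\le\sigma^*\int_0^nf^2(t)\,\d t\,.
\end{equation}
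Examples are martingales with $\E(\xi_t-\xi_s)^2\le\sigma^*|t-s|$, time integrals of
centred stationary processes with bounded spectral density, and sums of such
processes. To follow the influence of the tails we use, for $2\le p\le3$, the condition

\medskip
\noindent$\M_p)$ {\it $\E|I_n(f)|^p\le\kappa\,n^{p/2}$ for all $n\ge1$ and all
non-random $f$ with $|f|\le1$.}

\medskip
\noindent For $p=2$ it is a consequence of \eqref{In.2}. An estimator $\wt S$ is
judged by the risk
$$
\cR(\wt S,S)=\E_S\|\wt S-S\|^2\,,\qquad \|f\|^2=\int_0^1f^2(x)\,\d x\,.
$$

The noise class \eqref{In.2} was introduced by Konev and Pergamenshchikov \cite{KP1}.
It is exactly what is needed to bound the risk of a weighted least squares estimator
with given weights. Their aim was to choose the weights from the data at no first order
cost, that is, to prove a sharp oracle inequality and to deduce from it
\cite{KP2} that Pinsker's bound \cite{Pi} is attained adaptively. For this they needed
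two more conditions. The Fourier coefficients of the noise must have nearly equal
variances, and the covariance matrix of their squares must have a bounded or slowly growing
operator norm. The second condition requires four moments and weak dependence.
It has been verified for one model at a time: Brownian and compound Poisson noise
\cite{KP1}, non-Gaussian Ornstein--Uhlenbeck noise \cite{KP3}, semi-Markov noise
\cite{BBP}. Other oracle inequalities for dependent data rest on mixing rates
\cite{BCV,Le,AJ} or on Gaussianity \cite{KP4,CDM}.

This paper determines what can be achieved in the class \eqref{In.2} itself. The
weights are allowed to use $\mu\le n$ harmonics, and the answer has three parts.
\begin{enumerate}
\item One procedure, which knows nothing about the noise, satisfies a sharp oracle
inequality for every noise and \emph{almost every} $\omega$. Under $\M_p)$ the
remainder is $\mu^{(3-p)/2}n^{-1+o(1)}$. Outside an event of vanishing probability it is
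$n^{-1+o(1)}$ under \eqref{In.2} alone (Theorem~\ref{Th.1}).
\item The exponent $(3-p)/2$ cannot be lowered by any estimator at any frequency
(Theorem~\ref{Th.2}). Thus full adaptation in quadratic risk requires exactly three moments.
\item ``Almost every'' cannot be replaced by ``every''. Each frequency is exceptional
for some noise having all moments, and at that frequency even the optimal rates cannot be
attained adaptively (Theorem~\ref{Th.3}).
\end{enumerate}

In the first result arithmetic takes the place of weak dependence. On the logarithmic
frequency axis the signal occupies the points $\ln\omega+\ln j$. The sums $\ln j+\ln k$
seldom coincide, because an integer has few divisors. From this we obtain a
convolution filter which adds up the values at about $d$ harmonics whenever its input is
concentrated near the harmonics, but whose norm in $\cL_2$ is only $\sqrt d\,n^{o(1)}$.
Applied to the periodogram, the filter returns the energy of the signal. The contribution
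of the noise is small for most $\omega$ by Plancherel's theorem, whatever the dependence.
This argument by itself would use four moments. We save one by first deleting the peaks of the
periodogram which do not have the exact shape of a spectral line.

The closest result in spirit that we know is the theorem of Peligrad and Wu \cite{PW}:
the Fourier transform of a regular stationary sequence is asymptotically normal at almost
every frequency. See \cite{Bj} for a recent statistical use of random frequencies. These
are limit theorems for stationary processes at finitely many frequencies, whereas we need
non-asymptotic bounds for a growing number of multiples of one frequency. Several of our
tools are classical. Blockwise shrinkage is due to Efromovich and Pinsker \cite{EP}, and
we use weakly geometric blocks as in \cite{CT}. The construction of the filter adapts
Rudin's argument for $\Lambda(4)$ sets \cite{Ru} and is related to Helson's inequality for
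Dirichlet polynomials \cite{He}. Checking the shape of a spectral peak is the idea of
Thomson's line test \cite{Th}. The lower bounds follow the usual scheme for proving that
adaptation is impossible \cite{Lep,BL}, with noises built for the present problem.

Section~\ref{sec:Mo} describes the procedure and states the results, which are proved in
Section~\ref{sec:Pr}. Three analytic lemmas are placed in the Appendix.

\section{Model selection}\label{sec:Mo}

Throughout, $n\ge n_0$, where $n_0$ is a sufficiently large absolute constant. Except in the
proofs of the lower bounds, $C$ denotes absolute constants. Let $\tau(k)$ be the number of
divisors of $k$ and put $\tau_n=\max_{k\le256n^2}\tau(k)$. Then $\tau_n=O(n^\delta)$ for every
$\delta>0$ \cite[Theorem 315]{HW}.

Write $S(x)=\sum_{j\in\mathbb Z}\theta_je^{2\pi\i jx}$, and let $n'=[n\omega]/\omega$ be the
duration of the completely observed periods. The weighted least squares estimators are
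$$
\wh S_\gamma(x)=\sum_{j\in\mathbb Z}\gamma(|j|)\,\wh\theta_j\,e^{2\pi\i jx}\,,\qquad
\wh\theta_j=\frac1{n'}\int_0^{n'}e^{-2\pi\i j\omega t}\,\d y_t\,.
$$
With $v_j=\E|\wh\theta_j-\theta_j|^2\le\sigma^*/n'$ one has
\begin{equation}\label{Mo.1}
\cR(\wh S_\gamma,S)=\sum_{j\in\mathbb Z}
\Big((1-\gamma(|j|))^2|\theta_j|^2+\gamma^2(|j|)\,v_j\Big)\,.
\end{equation}
For $1\le\mu\le n$, let $\Gamma_\mu$ be the set of all non-increasing sequences
$(\gamma(j))_{j\ge0}$ in $[0,1]$ which vanish for $j>\mu$, and put
$|\gamma|^2=\sum_{j\in\mathbb Z}\gamma^2(|j|)$. We shall compete with the whole family
$(\wh S_\gamma)_{\gamma\in\Gamma_\mu}$.

\paragraph{Tapered transforms.}
Let $T$ be the largest of the numbers $T_k=\exp(k^{1/3})$, $k\ge1$, not exceeding $n$, and set
$$
\rho=1/\ln T\,,\qquad m=\lceil20\ln T\rceil+3\,,\qquad L=m/\rho^2\,.
$$
Then $T\le n\le Te^{\rho^2/3}\le2T$. We choose $n_0$ so that $\rho\le1/8$ and $256L<T$.
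Let $\eta$ be the density of a sum $U_0+\dots+U_m$ of independent variables, where $U_0$ is
uniform on $[-(1-\rho^2)/2,(1-\rho^2)/2]$ and the others are uniform on $[-1/(2L),1/(2L)]$.
The function $\eta$ is even, continuously differentiable and supported on $[-1/2,1/2]$. Moreover,
\begin{equation}\label{Mo.2}
\eta\le\frac1{1-\rho^2}\,,\qquad \int_{-1/2}^{1/2}(\eta-1)^2\le2\rho^2\,,\qquad
c_\eta:=\int x^2\eta(x)\,\d x\in\Big[\frac1{24},\frac14\Big]\,.
\end{equation}
With $x_t=t/T-1/2$, define for $u\in\mathbb R$ and $0\le k\le3$
\begin{equation}\label{Mo.3}
Y_k(u)=\frac1{\sqrt T}\int_0^Tx_t^k\,\eta(x_t)\,e^{-2\pi\i uTx_t}\,\d y_t\,,\qquad
\Y=(Y_0,Y_1,Y_2)\,.
\end{equation}
Integration by parts shows that these functions are smooth in $u$, with
$Y_k'=-2\pi\i TY_{k+1}$. A complex sinusoid of frequency exactly $u$ contributes to $\Y(u)$ a multiple of
$(1,0,c_\eta)$. The departure from this shape is measured by
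$$
b(z)=|z_1|+|z_2-c_\eta z_0|\,,\qquad z=(z_0,z_1,z_2)\in\mathbb C^3\,.
$$

\paragraph{Blocks and the cleaned periodogram.}
Put $d_1=1$ and $d_{i+1}=d_i+\lceil\rho d_i\rceil$. The sets $B=\{d_i,\dots,d_{i+1}-1\}$ are called
blocks. When a block $B$ is under discussion, $d$ is its least element, so that
$\rho d\le\#B\le d$. Let $\psi(x)=\min(1,(2-x)_+)$. Let $\chi$ be the continuous function
which equals $1$ on $[1,4]$, vanishes outside $[1/2,8]$, and is linear on the two remaining
intervals. For $\ell\ge1$ set
\begin{equation}\label{Mo.4}
\Phi_{B,\ell}(z)=\min(|z_0|^2,9d\ell^2)\,\psi\big(\rho\,b(z)/\ell\big)\,,\qquad
G^y_{B,\ell}(s)=\chi(e^s/d)\,\Phi_{B,\ell}\big(\Y(e^s)\big)\,.
\end{equation}

\paragraph{The filter.}
For functions of the logarithmic frequency $s$ we write $\wh g(t)=\int g(s)e^{-\i st}\d s$.
For a block with $d\le2T$ put
$$
h=\frac{8L}{Td}\,,\qquad \cU_B=\bigcup_{j=1}^{8d}\,[\ln j-h,\ln j+h]\,.
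$$
Lemma~\ref{Le.A1} with $J=8d$ gives a non-random function $\fm_B$, depending only on $T$ and $B$,
such that
\begin{equation}\label{Mo.5}
\|\fm_B\|_\infty^2\le C\,d\,\tau_n\ln^3T
\end{equation}
and such that the operator
$\cK_Bg(s)=\re\int\fm_B(t)\,\wh g(t)\,e^{\i st}\,\d t/(2\pi)$ satisfies
\begin{equation}\label{Mo.6}
\cK_Bg(0)=\sum_{j\in B}g(\ln j)
\quad\mbox{for every real Lipschitz $g$ vanishing outside }\cU_B\,.
\end{equation}

\paragraph{The procedure.}
Let $Y_B=(Y_0(j\omega))_{j\in B}$, and let $\wh\ell$ be the least $\ell\in\{1,2,4,\dots\}$ with
$|Y_B|^2\le d\ell^2$. If $|Y_B|>T^3$, put $\wh\gamma_B=0$. Otherwise put
\begin{equation}\label{Mo.7}
\wh\gamma_B=\Pi\left(\frac{\cK_BG^y_{B,\wh\ell}(\ln\omega)}{|Y_B|^2+\rho\,\#B}\right),\qquad
\Pi(x)=\min\Big(1,\frac{(x-2\rho)_+}{1-4\rho}\Big)\,.
\end{equation}
The numerator estimates the energy of the signal in the block, and $\rho\,\#B$ is a penalty.
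Finally, with $\check\theta_j=T^{-1/2}e^{-\pi\i j\omega T}Y_0(j\omega)$, define
\begin{equation}\label{Mo.8}
\wh S_*(x)=\check\theta_0+2\re\sum_{B:\,d\le\mu}\wh\gamma_B\sum_{j\in B}\check\theta_j\,e^{2\pi\i jx}\,.
\end{equation}
This estimator does not use $\sigma^*$, $\kappa$ or $p$.

\begin{theorem}\label{Th.1}
Let the noise satisfy \eqref{In.2} and $\M_p)$ for some $2\le p\le3$. There are functions
$\Psi_n(\omega)\ge1$, independent of $S$ and $\mu$, with
\begin{equation}\label{Mo.9}
\int_1^2\Psi_n(\omega)\,\d\omega\le C(1+\sigma^*+\kappa)\,\tau_n\ln^9n
\end{equation}
and, for almost every $\omega$,
\begin{equation}\label{Mo.10}
\lim_{n\to\infty}n^{-\delta}\,\Psi_n(\omega)=0\quad\mbox{for all }\delta>0\,,
\end{equation}
for which the following holds. Put $\delta_n=C(1+\sigma^*)/\ln n$ and
$$
\cR^\circ_\mu(S)=\inf_{\gamma\in\Gamma_\mu}
\Big((1+\delta_n)\,\cR(\wh S_\gamma,S)+\delta_n\frac{|\gamma|^2}n\Big)\,.
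$$
Then for all $n\ge n_0$, $\omega\in[1,2]$, $1\le\mu\le n$ and $\|S\|\le n$,
\begin{equation}\label{Mo.11}
\cR(\wh S_*,S)\le\cR^\circ_\mu(S)+\frac{\mu^{(3-p)/2}}{n}\,\Psi_n(\omega)\,.
\end{equation}
Moreover, there is an event $\Omega_n=\Omega_n(\omega)$, determined by the noise and independent
of the choice of $S$ and $\mu$, such that $\P(\Omega_n)\ge1-1/\ln n$ and
\begin{equation}\label{Mo.12}
\E_S\|\wh S_*-S\|^2\Chi_{\Omega_n}\le\cR^\circ_\mu(S)+\frac{\ln^5n}{n}\,\Psi_n^2(\omega)\,.
\end{equation}
\end{theorem}

\begin{remark}\rm
If the numbers $nv_j$ are bounded away from zero, for example if the noise has an independent
Brownian component, then \eqref{Mo.1} gives
$\cR^\circ_\mu(S)=(1+O(1/\ln n))\inf_\gamma\cR(\wh S_\gamma,S)$. The variances $v_j$ may otherwise
vary arbitrarily with $j$.
\end{remark}

\begin{remark}\rm
The exceptional set in \eqref{Mo.10} depends on the noise law, but \eqref{Mo.9} is uniform in it.
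An experimenter who draws the repetition frequency at random, independently of the noise, is
therefore protected against the whole class. The theorem does not address noises which are
synchronised with the signal. Note also that $\fm_B$ is obtained by duality; we make no claim about
numerical implementation.
\end{remark}

\subsection{Adaptive efficiency}

For $\beta,r>0$ let $W^\beta_r=\{S:\sum_j(1+|2\pi j|^{2\beta})|\theta_j|^2\le r\}$, and let
$$
P(\beta,r)=\big((2\beta+1)r\big)^{1/(2\beta+1)}
\left(\frac{\sigma^*\beta}{\pi(\beta+1)}\right)^{2\beta/(2\beta+1)}.
$$
For Gaussian white noise of intensity $\sigma^*$, the minimax risk on $W^\beta_r$ is equivalent to
$P(\beta,r)\,n^{-2\beta/(2\beta+1)}$ \cite{Pi}. Hence no smaller constant can be guaranteed in our class.

\begin{corollary}\label{Co.1}
Let the noise satisfy \eqref{In.2} and $\M_p)$. For almost every $\omega$, the bound
\begin{equation}\label{Mo.13}
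\limsup_{n\to\infty}\,n^{2\beta/(2\beta+1)}\sup_{S\in W^\beta_r}\cR(\wh S_*,S)\le P(\beta,r)
\end{equation}
holds for all $r>0$ in each of the following cases:
\begin{itemize}
\item[\rm(a)] for all $\beta>0$, if $p=3$ and $\mu=n$;
\item[\rm(b)] for all $\beta\ge\beta_0$ such that $(3-p)(2\beta+1)<2(2\beta_0+1)$, if $\beta_0>0$ and
$\mu=[n^{1/(2\beta_0+1)}\ln n]$;
\item[\rm(c)] for all $\beta>0$, if $p=2$, $\mu=n$, and the risk is replaced by
$\E_S\|\wh S_*-S\|^2\Chi_{\Omega_n}$.
\end{itemize}
\end{corollary}

\noindent Under \eqref{In.2} alone, the range in (b) is $\beta_0\le\beta<2\beta_0+1/2$.

\subsection{Optimality of the remainder and exceptional periods}

Fix $\beta,r,\sigma^*>0$ and put $\nu_n=n^{1/(2\beta+1)}$. We consider sequences of estimators $\wt S_n$
which attain the rate $\nu_n/n$ on $W^\beta_r$, at least in probability:
\begin{equation}\label{Mo.14}
\lim_{K\to\infty}\limsup_{n\to\infty}\sup_{S\in W^\beta_r}
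\P_S\big(n\|\wt S_n-S\|^2>K\nu_n\big)=0\,.
\end{equation}
These estimators may depend on $\omega$ and on the law of the noise.

\begin{theorem}\label{Th.2}
For each $2\le p\le3$ there is a noise satisfying \eqref{In.2} and $\M_p)$ such that, for every
$\omega\in[1,2]$, the property \eqref{Mo.14} implies
$$
\liminf_{n\to\infty}\ n\,\nu_n^{-(3-p)/2}\,\cR(\wt S_n,0)>0\,.
$$
\end{theorem}

Take $\mu=[\nu_n]$, and suppose that an estimator satisfied \eqref{Mo.11} with any bounded leading factor
and a remainder $o(\mu^{(3-p)/2}/n)$. The weights $\Chi_{\{j\le\mu\}}$ would give \eqref{Mo.14}, and the
weights $\gamma=0$ would then contradict Theorem~\ref{Th.2}. So the remainder in \eqref{Mo.11} is optimal up to
the factor $n^{o(1)}$. The range in Corollary~\ref{Co.1}(b) is also optimal, apart from its endpoint,
which we leave open. Indeed, if $(3-p)(2\beta+1)>2(2\beta_0+1)$, then Theorem~\ref{Th.2}, applied with $\beta_0$,
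shows that no estimator has even the right order of risk on both $W^{\beta_0}_r$ and $W^\beta_r$.

\begin{theorem}\label{Th.3}
For each $\omega_0\in[1,2]$ there is a noise satisfying \eqref{In.2} and
$\E|I_n(f)|^p\le\kappa_p(\int_0^nf^2)^{p/2}$ for all $p\ge2$ such that, at $\omega=\omega_0$, the
property \eqref{Mo.14} implies
$$
\liminf_{n\to\infty}\ \P_0\big(n\|\wt S_n\|^2\ge\nu_n\big)>0\,.
$$
\end{theorem}

At such a frequency no remainder of smaller order than $\mu/n$ is possible for $\mu=[\nu_n]$, either in
\eqref{Mo.11} or in \eqref{Mo.12}. This is the remainder one gets by keeping all $\mu$ harmonics and
selecting nothing.

\section{Proofs}\label{sec:Pr}

\subsection{Proof of Theorem~\ref{Th.1}}

Put $\bar\sigma=1+\sigma^*$. Define $Z_k$, $\Z$ and $G^\xi_{B,\ell}$ by \eqref{Mo.3} and \eqref{Mo.4} with
$\xi$ in place of $y$. By \eqref{In.2} and $\M_p)$,
\begin{equation}\label{Pr.1}
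\E Z_k(u)=0\,,\qquad\E|Z_k(u)|^2\le C\sigma^*\,,\qquad\E|Z_k(u)|^p\le C\kappa\,.
\end{equation}
Let $\vartheta_j=\sqrt T\,e^{\pi\i j\omega T}\theta_j$. By Lemma~\ref{Le.A2},
\begin{align}
|\Y(u)-\Z(u)|&\le2T^{-18}\quad\mbox{if }\dist(u,\omega\mathbb Z)\ge L/T\,,\label{Pr.2}\\
|\Y(j\omega)-\vartheta_j(1,0,c_\eta)-\Z(j\omega)|&\le2T^{-18}\quad\mbox{for }j\in\mathbb Z\,.\label{Pr.3}
\end{align}
Only blocks with $d\le2T$ and powers of two $\ell\le2T^3$ occur below. There are at most $C\ln^2T$ such
blocks and at most $C\ln T$ such values of $\ell$.

In Steps 1--3 we fix a block $B$ and write
$$
Y=Y_B\,,\qquad\vartheta=(\vartheta_j)_{j\in B}\,,\qquad\zeta=Y-\vartheta\,.
$$
We regard $\mathbb C^B$ as a real Euclidean space with scalar product $\langle\cdot,\cdot\rangle$. Let
${\bf e}=\vartheta/|\vartheta|$, or any unit vector if $\vartheta=0$. Then
\begin{equation}\label{Pr.4}
\E\langle{\bf e},\zeta\rangle^2\le C\bar\sigma\,,\qquad
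\E|\zeta|^2\le C\bar\sigma\,\#B\,,\qquad
\E\,b^2(\Y(j\omega))\le C\bar\sigma\,.
\end{equation}
The last two bounds follow from \eqref{Pr.1} and \eqref{Pr.3}. For the first one, note that
$\sum_j\bar{\bf e}_jZ_0(j\omega)$ is the integral against $\xi$ of $T^{-1/2}\eta(x_t)$ times a function with period
$1/\omega\le1$ and mean square $1$, and apply \eqref{In.2} and \eqref{Pr.3}.

\paragraph{Step 1. The filter applied to the noise.}
Set
$$
N_\ell=\cK_BG^\xi_{B,\ell}(\ln\omega)\,,\qquad X_B=\sum_\ell\frac{4N_\ell^2}{\rho^2d\ell^2}\,.
$$
The function $G^\xi_{B,\ell}$ and the operator $\cK_B$ do not depend on $\omega$. Plancherel's theorem therefore
gives, for every path of the noise,
\begin{equation}\label{Pr.5}
\int_1^2N_\ell^2\,\d\omega\le2\,\|\fm_B\|_\infty^2\int\big(G^\xi_{B,\ell}(s)\big)^2\d s\,.
\end{equation}
By \eqref{Mo.4},
$\Phi^2_{B,\ell}(z)\le(9d\ell^2)^{(3-p)/2}|z_0|^{p+1}\Chi_{\{b(z)\le2\ell/\rho\}}$. Hence Lemma~\ref{Le.A3} yields
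$$
\E\int\big(G^\xi_{B,\ell}(s)\big)^2\d s\le\frac2d\int_{d/2}^{8d}\E\,\Phi^2_{B,\ell}(\Z(u))\,\d u
\le C\kappa\,\rho^{-1}d^{(3-p)/2}\ell^{4-p}\,.
$$
We combine this with \eqref{Mo.5} and \eqref{Pr.5}, use $\ell^{4-p}\le\ell^2$, and sum over $\ell$. The result is
\begin{equation}\label{Pr.6}
\int_1^2\E X_B\,\d\omega\le C\kappa\,d^{(3-p)/2}\,\tau_n\ln^7T\,.
\end{equation}

\paragraph{Step 2. The filter applied to the observations.}
Write $\Phi=\Phi_{B,\ell}$ and $\wt\Z_j=\Y(j\omega)-\vartheta_j(1,0,c_\eta)$. We claim that
\begin{equation}\label{Pr.7}
\cK_BG^y_{B,\ell}(\ln\omega)=\sum_{j\in B}\big(\Phi(\Y(j\omega))-\Phi(\wt\Z_j)\big)+N_\ell+R_\ell\,,
\qquad\E R_\ell^2\le C\bar\sigma\,T^{-3}\,.
\end{equation}
The function $\Phi$ is bounded by $9d\ell^2\le CT^7$, and its Lipschitz constant is at most $Cd\ell\le CT^4$. Put
$$
g(s)=(G^y_{B,\ell}-G^\xi_{B,\ell})(s+\ln\omega)\,,\qquad
\varphi(s)=\psi\Big(\frac2h\min_{1\le j\le8d}|s-\ln j|\Big)\,,
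$$
and $g_1=(1-\varphi)g$. The function $\varphi g$ is Lipschitz and vanishes outside $\cU_B$. For $j\in B$ one has
$\varphi(\ln j)=\chi(j\omega/d)=1$. Since $\cK_B$ commutes with translations, \eqref{Mo.6} gives the identity in
\eqref{Pr.7} with
$$
R_\ell=\cK_Bg_1(0)+\sum_{j\in B}\big(\Phi(\wt\Z_j)-\Phi(\Z(j\omega))\big)\,.
$$
By \eqref{Pr.3} the last sum is at most $CT^{-13}$ in absolute value.

Let $g_1(s)\ne0$ and $u=\omega e^s$, so that $d/2\le u\le8d$. If $|u-j\omega|<L/T$ held for an integer $j$, we
would have $j\omega\ge d/4$, $1\le j\le8d$ and $|s-\ln j|\le4L/(Td)=h/2$. This would give $\varphi(s)=1$, which is
impossible. So \eqref{Pr.2} applies, and $|g_1|\le CT^{-14}$. The support of $g_1$ has length at most $\ln16$,
whence $\|g_1\|_2\le CT^{-14}$.

A crude bound suffices for the derivative. We have $|g|\le CT^7$, $|\varphi'|\le2/h\le T^2$, and, almost everywhere,
$$
|g'(s)|\le CT^7+CT^6\sum_{k=1}^3\big(|Y_k(u)|+|Z_k(u)|\big)\,.
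$$
Also $|Y_k-Z_k|\le C\sqrt T\,\|S\|\le CT^{3/2}$. Thus $\E\|g_1'\|_2^2\le C\bar\sigma T^{18}$. The Cauchy--Schwarz
inequality with the weight $a^2+t^2$, optimised over $a$, gives the standard bound
$(\int|\wh g_1|\,\d t/2\pi)^2\le\|g_1\|_2\|g_1'\|_2$. As $\|\fm_B\|^2_\infty\le CT^2$, we get
$\E(\cK_Bg_1(0))^2\le C\bar\sigma T^{2-14+9}$. This proves \eqref{Pr.7}.

\paragraph{Step 3. The loss in one block.}
Introduce the penalised loss
$$
\mathrm{Err}_B(\lambda)=|\lambda Y-\vartheta|^2+\lambda^2\rho\,\#B\,.
$$
We show that there is a random variable $F_B\ge0$ such that, for all $\lambda$,
\begin{align}
|\wh\gamma_BY-\vartheta|^2&\le\mathrm{Err}_B(\lambda)+F_B+CX_B\Chi_{\{X_B>\rho^4d\}}\,,\label{Pr.8}\\
\E F_B&\le C\bar\sigma\big(1+\rho\min(|\vartheta|^2,\#B)\big)\,.\label{Pr.9}
\end{align}

If $|Y|<|\vartheta|/2$, then $|\langle{\bf e},\zeta\rangle|\ge|\vartheta|/2$, and the left side of \eqref{Pr.8} is at most
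$9\langle{\bf e},\zeta\rangle^2$. If $|Y|>T^3$, it equals $|\vartheta|^2\le T^{-6}|\vartheta|^2|Y|^2$. Both bounds have
expectation at most $C\bar\sigma$, by \eqref{Pr.4} and $|\vartheta|^2\le4T^3$. We include them in $F_B$ and work from now
on on the event
$$
A=\{|\vartheta|/2\le|Y|\le T^3\}\,.
$$
Write $N=N_{\wh\ell}$, $R=R_{\wh\ell}$, and
$$
D=|Y|^2+\rho\,\#B\,,\qquad q=\langle\vartheta,\zeta\rangle\,,\qquad
\psi_j=\psi\big(\rho\,b(\Y(j\omega))/\wh\ell\,\big)\,.
$$
On $A$ one has $|\zeta|^2\le9|Y|^2\le9d\wh\ell^{\,2}$, so the truncation in $\Phi$ has no effect on the sum in
\eqref{Pr.7}. Moreover $b(\wt\Z_j)=b(\Y(j\omega))$. Therefore
\begin{equation}\label{Pr.10}
\cK_BG^y_{B,\wh\ell}(\ln\omega)=|\vartheta|^2+2q-\Delta+N+R\,,
\end{equation}
where $\Delta=\sum_{j\in B}(1-\psi_j)(|\vartheta_j+\zeta_j|^2-|\zeta_j|^2)$. Since $|Y+\zeta|\le4|Y|$, the
Cauchy--Schwarz inequality gives
\begin{equation}\label{Pr.11}
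\frac{\Delta^2}D\le16\Lambda\,,\qquad\Lambda:=\sum_{j\in B}(1-\psi_j)|\vartheta_j|^2\,;
\qquad\mbox{also}\quad\frac{q^2}D\le4\langle{\bf e},\zeta\rangle^2\,.
\end{equation}
We have $1-\psi(x)\le x^2$, and $\wh\ell^{\,2}\ge\max(1,|\vartheta|^2/(4d))$ on $A$. By \eqref{Pr.4},
\begin{equation}\label{Pr.12}
\E\Lambda\Chi_A\le C\bar\sigma\rho^2\min(|\vartheta|^2,d)\le C\bar\sigma\rho\min(|\vartheta|^2,\#B)\,.
\end{equation}

The quadratic function $\mathrm{Err}_B$ has leading coefficient $D$ and attains its minimum at
$\lambda^*=(|\vartheta|^2+q)/D$. Hence, for all $\lambda$,
\begin{equation}\label{Pr.13}
|\wh\gamma_BY-\vartheta|^2\le\mathrm{Err}_B(\wh\gamma_B)\le\mathrm{Err}_B(\lambda)+D(\wh\gamma_B-\lambda^*)^2\,.
\end{equation}
Put $D^\circ=|\vartheta|^2+|\zeta|^2+\rho\,\#B=D-2q$ and $\lambda^\circ=|\vartheta|^2/D^\circ\in[0,1]$. Then $D\le2D^\circ$
and $\lambda^*-\lambda^\circ=(1-2\lambda^\circ)q/D$. By \eqref{Pr.10}, the argument of $\Pi$ in \eqref{Mo.7} can be
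written as $\lambda^\circ+x+x'$, where
$$
x=\frac ND\Chi_{\{|N|\le\rho D\}}\,,\qquad
D|x'|\le2|q|+|\Delta|+|R|+|N|\Chi_{\{|N|>\rho D\}}\,.
$$
The function $\Pi$ is $2$-Lipschitz. As $|x|\le\rho$, it also satisfies
$$
|\Pi(\lambda^\circ+x)-\lambda^\circ|\le4\min(\rho,\lambda^\circ,1-\lambda^\circ)\,.
$$
Indeed, $\Pi(\lambda^\circ+x)$ equals $0$ if $\lambda^\circ\le\rho$ and equals $1$ if $\lambda^\circ\ge1-\rho$; in the remaining
case use $|\Pi(\lambda^\circ)-\lambda^\circ|\le2\rho$. Next,
$D\min(\lambda^\circ,1-\lambda^\circ)\le2\min(|\vartheta|^2,|\zeta|^2+\rho\,\#B)$ and $D\ge\rho$. Together with \eqref{Pr.11}
these facts give
\begin{multline*}
D(\wh\gamma_B-\lambda^*)^2\le C\Big(\rho\min(|\vartheta|^2,|\zeta|^2+\rho\,\#B)
+\langle{\bf e},\zeta\rangle^2+\Lambda+\frac1\rho\sum_\ell R_\ell^2\Big)\\
+C\,\frac{N^2}D\Chi_{\{|N|>\rho D\}}\,.
\end{multline*}
We include the first term on the right, multiplied by $\Chi_A$, in $F_B$. Then \eqref{Pr.9} follows from \eqref{Pr.4},
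\eqref{Pr.7} and \eqref{Pr.12}. For the second term, note that $D\ge\rho^2d$, and that $D\ge d\wh\ell^{\,2}/4$ if
$\wh\ell>1$. So $N^2/D\le X_B$ in all cases. If $|N|>\rho D$, then $X_B>\rho^2D\ge\rho^4d$. With \eqref{Pr.13} this
proves \eqref{Pr.8}.

\paragraph{Step 4. Summation over the blocks.}
We first compare the tapered coefficients with $\wh\theta_j$. By \eqref{Mo.2} and $|n'-T|\le C\rho^2T$,
$$
\int\Big(\frac{\eta(x_t)}T-\frac{\Chi_{[0,n']}(t)}{n'}\Big)^2\d t\le\frac{C\rho^2}T\,.
$$
Hence \eqref{In.2} and $Tv_j\le2\sigma^*$ give $\E|Z_0(j\omega)|^2\le Tv_j+C\sigma^*\rho$. The difference
$\zeta_j-Z_0(j\omega)$ is non-random and bounded by \eqref{Pr.3}. Consequently, for $0\le\lambda\le1$,
$$
\E\,\mathrm{Err}_B(\lambda)\le\sum_{j\in B}\Big((1-\lambda)^2T|\theta_j|^2+\lambda^2(Tv_j+C\bar\sigma\rho)\Big)+1\,.
$$
Since $\min(|\vartheta|^2,\#B)\le2((1-\lambda)^2|\vartheta|^2+\lambda^2\#B)$, it follows from \eqref{Pr.9} that
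\begin{equation}\label{Pr.14}
\E\big(\mathrm{Err}_B(\lambda)+F_B\big)\le
\sum_{j\in B}\Big((1+C\bar\sigma\rho)(1-\lambda)^2T|\theta_j|^2+\lambda^2(Tv_j+C\bar\sigma\rho)\Big)+C\bar\sigma\,.
\end{equation}

Fix $\gamma\in\Gamma_\mu$ and take $\lambda=\gamma(d)$ in the block $B$. Then $(1-\lambda)^2\le(1-\gamma(j))^2$ for
$j\in B$. Since $\#B-1\le\rho d$,
\begin{align*}
\sum_B\sum_{j\in B}\big(\gamma^2(d)-\gamma^2(j)\big)
&\le\rho\sum_id_i\big(\gamma^2(d_i)-\gamma^2(d_{i+1})\big)\\
&\le\rho\sum_{j\ge1}j\big(\gamma^2(j)-\gamma^2(j+1)\big)\le\rho|\gamma|^2\,.
\end{align*}
The loss $\|\wh S_*-S\|^2$ has three parts. The constant term contributes $|\check\theta_0-\theta_0|^2$, whose mean is at most
$C\bar\sigma/T$. Each block with $d\le\mu$ contributes $2/T$ times the left side of \eqref{Pr.8}. The remaining harmonics
are estimated by zero both in $\wh S_*$ and in $\wh S_\gamma$. Summing \eqref{Pr.8} and \eqref{Pr.14} and comparing with
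\eqref{Mo.1}, we obtain
\begin{equation}\label{Pr.15}
\|\wh S_*-S\|^2\le F+\frac Cn\sum_{B:\,d\le\mu}X_B\Chi_{\{X_B>\rho^4d\}}\,,
\end{equation}
where $F\ge0$ and
$$
\E F\le(1+\delta_n)\,\cR(\wh S_\gamma,S)+\delta_n\frac{|\gamma|^2}n+\frac{C\bar\sigma\ln^2T}n\,.
$$

Now define, with a sufficiently large absolute constant $C_0\ge1$,
$$
\Psi_n(\omega)=C_0\Big(\bar\sigma\ln^2T+\sum_{B:\,d\le2T}d^{-(3-p)/2}\,\E X_B\Big)\,.
$$
Then \eqref{Mo.11} follows from \eqref{Pr.15}, and \eqref{Mo.9} follows from \eqref{Pr.6}. The function $\Psi_n$ depends on $n$
only through $T=T_k$; call it $\Psi^{(k)}$. By \eqref{Mo.9} and the divisor bound,
$\sum_kT_k^{-\delta}\int_1^2\Psi^{(k)}\d\omega<\infty$ for every $\delta>0$. Hence $T_k^{-\delta}\Psi^{(k)}\to0$ almost
everywhere, simultaneously for all rational $\delta>0$. This is \eqref{Mo.10}.

Finally, put $d_*=\Psi_n^2(\omega)\ln^{10}n$, and let $\Omega_n$ be the event that $X_B\le\rho^4d$ for all blocks with
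$d_*\le d\le2T$. Since $d^{(3-p)/2}\le\sqrt d$, Markov's inequality gives
$$
1-\P(\Omega_n)\le\rho^{-4}d_*^{-1/2}\,\Psi_n(\omega)\le1/\ln n\,.
$$
On $\Omega_n$ only blocks with $d<d_*$ contribute to the sum in \eqref{Pr.15}. The expected remainder on $\Omega_n$ is
therefore at most $\sqrt{d_*}\,\Psi_n(\omega)/n$, which is \eqref{Mo.12}. \qed

\subsection{Proof of Corollary~\ref{Co.1}}

Fix $\omega$ satisfying \eqref{Mo.10}. Take Pinsker's weights $\gamma(j)=(1-(j/(a\nu_n))^\beta)_+$, where $a>0$ and
$\nu_n=n^{1/(2\beta+1)}$. In each of the three cases they belong to $\Gamma_\mu$ for large $n$. By \eqref{Mo.1},
$$
\limsup_{n\to\infty}\frac n{\nu_n}\sup_{S\in W^\beta_r}\cR^\circ_\mu(S)
\le\frac r{(2\pi a)^{2\beta}}+\frac{4\sigma^*\beta^2a}{(\beta+1)(2\beta+1)}\,.
$$
The minimum of the right side over $a$ is $P(\beta,r)$. The remainder in \eqref{Mo.11} is $o(\nu_n/n)$ in cases (a) and (b),
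and so is the remainder in \eqref{Mo.12} in case (c). \qed

\subsection{Proof of Theorem~\ref{Th.2}}

The noise will consist of a Brownian motion $w$ and of rare sinusoids with random frequencies. Put
$\varrho^2=\sigma^*/2$ and $a=\sqrt r\,(2\pi)^{-\beta}$. Independently of $w$, take a Poisson process of points
$z=(u,l,\varepsilon)\in[1,\infty)^2\times\{-1,1\}$ whose intensity $\lambda(\d z)$ equals
$c\,u^{2\beta+1-p/2}e^{-l}\,\d u\,\d l$ for each sign. Set
$$
\phi_z(t)=\varepsilon a\,u^{-\beta}\cos(2\pi ut)\,\Chi_{\{u^\beta\le t\le l\,u^{2\beta+1}\}}\,,\qquad
\xi_t=\varrho w_t+\sum_z\int_0^t\phi_z(s)\,\d s\,.
$$
Only finitely many points contribute on a bounded time interval, so $\xi$ is a semimartingale. It is centred by symmetry.

To check the moment conditions, extend $f\in\cL_2[0,n]$ by zero and put
$f^*(u)=\sup_{s<t}|\int_s^tf(x)e^{-2\pi\i ux}\d x|$. The Carleson--Hunt theorem \cite[Chapter 6]{Gr} states that
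$\|f^*\|_2\le C\|f\|_2$. We have
$$
\Big|\int f\phi_z\Big|\le a\,u^{-\beta}\min\Big(f^*(u),\,(l\,u^{2\beta+1})^{1/2}\|f\|_2\Big)\,.
$$
For $k\in\{2,p\}$, use the first bound with the power $2$ and the second with the power $k-2$. This gives
$$
\int\Big|\int f\phi_z\Big|^k\lambda(\d z)\le Cc\,a^k\|f\|_2^{k-2}\int_1^\infty u^{(k-p)/2}f^*(u)^2\,\d u
\le Cc\,a^k\|f\|_2^k\,.
$$
The case $k=2$ gives \eqref{In.2} if $c$ is small. A centred Poisson sum satisfies
$$
\E\Big|\sum_zg(z)\Big|^p\le C_p\Big(\Big(\int g^2\,\d\lambda\Big)^{p/2}+\int|g|^p\,\d\lambda\Big)
$$
(Kunita's inequality, see \cite[Section 4.4]{Ap}). So the case $k=p$ gives $\M_p)$.

Fix $\omega$, assume \eqref{Mo.14}, and write $\nu=\nu_n$. Note that $\nu^{-2\beta}=\nu/n$. Choose $K\ge1$ so that the supremum
in \eqref{Mo.14} is at most $1/8$ for large $n$. The functions $S_j(x)=a(j\omega)^{-\beta}\cos(2\pi jx)$ belong to $W^\beta_r$.
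Choose $\alpha\in(0,1)$ so small that $n\|S_j\|^2\ge4K\nu$ whenever $\alpha\nu\le j\le2\alpha\nu$. For these $j$,
\begin{equation}\label{Pr.16}
\P_{S_j}(A_n)\ge7/8\,,\qquad\mbox{where }A_n=\{n\|\wt S_n\|^2\ge K\nu\}\,.
\end{equation}
For the same $j$ consider the sets
$$
E_j=\Big\{(u,l,1):\ |u-j\omega|\le\frac{c_1}{n\sqrt\nu}\,,\ l\ge(2/\alpha)^{2\beta+1}\Big\}\,,
$$
which are disjoint for large $n$, and let $E$ be their union. If $z\in E_j$ and $n$ is large, then $l\,u^{2\beta+1}\ge n$. The
function $\phi_z(t)$ then differs from $S_j(\omega t)$ on $[0,n]$ through its late start, its frequency and its amplitude.
Accordingly,
$$
\int_0^n\big(\phi_z(t)-S_j(\omega t)\big)^2\d t
\le C'\nu^{-2\beta}\Big(\nu^\beta+\frac{c_1^2\,n}{\nu}+\frac{c_1^2}{n\nu^3}\Big)=C'c_1^2+o(1)\,,
$$
where $C'$ does not depend on $n$, $j$ or $c_1$. Fix $c_1>0$ so that this is at most $\varrho^2/4$ for large $n$. Then
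$$
\lambda(E)\asymp\nu\cdot\frac{\nu^{2\beta+1-p/2}}{n\sqrt\nu}=\nu^{(1-p)/2}\to0\,.
$$

Let $\xi^\circ$ be the noise with the points in $E$ removed, and let $\P^\circ_g$ be the law of
$\int_0^tg(s)\,\d s+\xi^\circ_t$, $0\le t\le n$. By \eqref{Pr.16},
$\P^\circ_{S_j(\omega\cdot)}(A_n)\ge7/8-\lambda(E)\ge3/4$. The total variation distance between $\P^\circ_g$ and
$\P^\circ_{g'}$ is at most $\|g-g'\|_{\cL_2[0,n]}/(2\varrho)$, as one sees by conditioning on the Poisson process and comparing
two Gaussian shifts. Hence $\P^\circ_{\phi_z}(A_n)\ge1/2$ for all $z\in E$.

Now let $S=0$. With probability $\lambda(E)e^{-\lambda(E)}$ the set $E$ contains exactly one point $z$, and given this point the
observations have the law $\P^\circ_{\phi_z}$. Therefore
$$
\cR(\wt S_n,0)\ge\frac{K\nu}n\cdot\frac{\lambda(E)e^{-\lambda(E)}}2\asymp\frac{\nu^{(3-p)/2}}n\,,
$$
as claimed. \qed

\subsection{Proof of Theorem~\ref{Th.3}}

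Take a Brownian motion $w$, symmetric signs $\varepsilon_j$, and variables $l_k$ with $\P(l_k=l)=2^{-l-1}$, $l\ge0$, all
independent. For $k\ge0$ put
$$
S_k(x)=a\,2^{-k(\beta+1/2)}\sum_{2^k\le j<2^{k+1}}\varepsilon_j\sqrt2\cos(2\pi jx)\,,\qquad
t_k=\frac{l_k\lceil2^{k(2\beta+1)}\rceil}{\omega_0}\,.
$$
Choose $a>0$ so small that $4a^2\le\sigma^*$ and $S_k\in W^\beta_r$ for all $k$ and all signs. With $\varrho^2=\sigma^*/2$ set
$$
\xi_t=\varrho w_t+\sum_{k\ge0}\int_0^{\min(t,t_k)}S_k(\omega_0s)\,\d s\,.
$$
Since $\|S_k\|=a2^{-k\beta}$ is summable, the second term is absolutely continuous and $\xi$ is a semimartingale.

Let $f_{ij}$ be the integral of $f(t)\sqrt2\cos(2\pi j\omega_0t)$ over the $i$th period. Bessel's inequality gives
$\sum_{i,j}f_{ij}^2\le\|f\|_2^2$. We have $I_n(f)=\varrho\int f\,\d w+\sum_j\varepsilon_jc_j$, where, for $2^k\le j<2^{k+1}$,
$$
c_j^2=a^2\,2^{-k(2\beta+1)}\Big(\sum_{i\le\omega_0t_k}f_{ij}\Big)^2\le2a^2l_k\sum_if_{ij}^2\,.
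$$
As $\E l_k=1$, this proves \eqref{In.2}. Khinchin's inequality, applied conditionally on $(l_k)$, and Minkowski's inequality give
$\E|\sum_j\varepsilon_jc_j|^p\le C_p\,a^p\,\|f\|_2^p\,\E l_0^{p/2}$ for every $p\ge2$.

Assume \eqref{Mo.14}, and take $K$ and $A_n$ as in the preceding proof. Choose $k$ with $\alpha\nu_n\le2^k<2\alpha\nu_n$, where the
constant $\alpha$ is so small that $n\|S_k\|^2\ge4K\nu_n$. Then $\P_S(A_n)\ge7/8$ for every possible value $S$ of $S_k$. Let
$\P^\circ_S$ be the law of the observations when the $k$th term is removed from the noise. Since $\P(l_k=0)=1/2$, we get
$\P^\circ_S(A_n)\ge3/4$. When the signal is zero and $t_k\ge n$, the observations have, given $S_k$, the law $\P^\circ_{S_k}$. Thus,
for large $n$,
$$
\P_0(A_n)\ge\tfrac34\,\P(t_k\ge n)\ge\tfrac34\,\P(l_0\ge2\alpha^{-2\beta-1})>0\,.
$$
As $K\ge1$, the theorem follows. \qed

\section{Appendix}
\renewcommand{\theequation}{A.\arabic{equation}}
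\renewcommand{\thetheorem}{A.\arabic{theorem}}
\renewcommand{\thesubsection}{A.\arabic{subsection}}

\subsection{Existence of the filter}

\begin{lemma}\label{Le.A1}
Let $J\ge2$ be an integer, $0<h<1/(4J)$ and
$$
M=(1+8hJ^2)\max_{k\le J^2}\tau(k)\,.
$$
For each $B\subset\{1,\dots,J\}$ there is a measurable function $\fm$ with $\|\fm\|_\infty^2\le6M\,\#B$ such that
$$
\frac1{2\pi}\int\fm(t)\,\wh g(t)\,\d t=\sum_{j\in B}g(\ln j)
$$
for every Lipschitz function $g$ vanishing outside $\bigcup_{j\le J}[\ln j-h,\ln j+h]$.
\end{lemma}

\begin{proof}
Norms of Fourier transforms are taken with respect to $\d t/2\pi$. The intervals $[\ln j-2h,\ln j+2h]$, $j\le J$, are disjoint. Let
$f=\sum_jf_j\in\cL_2(\mathbb R)$, with $f_j$ supported in the $j$th of them. The convolution $f_j*f_k$ is supported within $4h$ of
$\ln(jk)$. The logarithms of distinct integers not exceeding $J^2$ are at least $J^{-2}$ apart. So each point lies in at most $M$ of
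these supports, and
$$
\|\wh f\|_4^4=\|f*f\|_2^2\le M\sum_{j,k}\|f_j\|_1^2\|f_k\|_2^2\le4hM\|f\|_2^4\,.
$$
H\"older's inequality $\|\wh f\|_2^6\le\|\wh f\|_1^2\|\wh f\|_4^4$ now gives
\begin{equation}\label{A.1}
\|f\|_2\le2\sqrt{hM}\,\|\wh f\|_1\,.
\end{equation}

We pass from this estimate to values at points. Let $g$ be as in the lemma; then $\wh g$ is integrable. Put $K(s)=(1-|s|/h)_+$,
$K_v(s)=e^{\i vs}K(s)$ and $g_v=g*K_v$. We have $\wh g_v(t)=\wh g(t)\wh K(t-v)$, $\wh K\ge0$, $\|\wh K\|_1=1$ and
$\|K\|_2^2=2h/3$. Fubini's theorem gives
$$
\int\|\wh g_v\|_1\frac{\d v}{2\pi}=\|\wh g\|_1\,,\qquad
\int(g_v*K_v)(s)\frac{\d v}{2\pi}=\|K\|_2^2\,g(s)\,.
$$
By the Cauchy--Schwarz inequality on the disjoint intervals, and by \eqref{A.1} applied to $g_v$,
$$
\Big(\sum_{j\le J}|(g_v*K_v)(\ln j)|^2\Big)^{1/2}\le\|K\|_2\|g_v\|_2\le2\sqrt{hM}\,\|K\|_2\|\wh g_v\|_1\,.
$$
Integrating in $v$ and using Minkowski's inequality, we obtain
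$$
\sum_{j\le J}|g(\ln j)|^2\le6M\|\wh g\|_1^2\,.
$$
Thus $\wh g\mapsto\sum_{j\in B}g(\ln j)$ is a linear functional of norm at most $(6M\,\#B)^{1/2}$ on a subspace of $\cL_1$. By the
Hahn--Banach theorem it is represented by a function $\fm\in\cL_\infty$ with the same bound.
\end{proof}

\noindent In Section~\ref{sec:Mo} we have $J=8d$ and $h=8L/(Td)$. Then $4Jh=256L/T<1$ and $hJ^2\le CL\le C\ln^3T$, which gives
\eqref{Mo.5}.

\subsection{Property of the taper}

\begin{lemma}\label{Le.A2}
If $\|S\|\le n$, then \eqref{Pr.2} and \eqref{Pr.3} hold.
\end{lemma}

\begin{proof}
Put $H_k(v)=\int x^k\eta(x)e^{-2\pi\i vx}\d x$. Substituting the Fourier series of $S$ in \eqref{Mo.3} gives
$$
Y_k(u)-Z_k(u)=\sum_{j\in\mathbb Z}\vartheta_j\,H_k\big(T(u-j\omega)\big)\,,
$$
and $(H_0,H_1,H_2)(0)=(1,0,c_\eta)$. We have $H_k(v)=\E\,U^ke^{-2\pi\i vU}$ with $U=U_0+\dots+U_m$. Expand $U^k$ into monomials. The sum
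of their suprema is at most $1$. Each monomial omits at least $m-3$ of the variables $U_1,\dots,U_m$, and each omitted variable
contributes a factor of modulus at most $L/(\pi|v|)$. For $|v|\ge L$ it follows that
$$
|H_k(v)|\le\Big(\frac L{\pi|v|}\Big)^{m-3}\le T^{-20}\frac L{|v|}\,.
$$
The points $j\omega$ are at least $1$ apart. So the sum of $L^2/(T(u-j\omega))^2$ over those $j$ for which $|u-j\omega|\ge L/T$ is at most
$4$. By the Cauchy--Schwarz inequality these $j$ contribute at most $2T^{-20}\sqrt T\,\|S\|\le T^{-18}$ to $Y_k(u)-Z_k(u)$. Both
assertions follow.
\end{proof}

\subsection{Property of the spectral peaks}

The last lemma says that, on the set where its transform looks like a spectral line, the noise has on average one more moment than was
assumed.

\begin{lemma}\label{Le.A3}
Under $\M_p)$, for every $a>0$ and every interval $I$ of length $|I|\ge1$,
$$
\int_I\E\,|Z_0(u)|^{p+1}\Chi_{\{b(\Z(u))\le a\}}\,\d u\le C\kappa\,a\,|I|\,.
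$$
\end{lemma}

\begin{proof}
By \eqref{Mo.2}, $|Z_0|\le24(|Z_2|+|Z_2-c_\eta Z_0|)$. Hence
$$
|Z_0|^{p+1}\Chi_{\{b(\Z)\le a\}}\le C|Z_2|^{p+1}\Chi_{\{|Z_1|\le a\}}+Ca\,|Z_2-c_\eta Z_0|^p\,.
$$
The second term has mean at most $C\kappa a$ by \eqref{Pr.1}. For the first, let $X(v)$ be the real or the imaginary part of
$Z_1(v/(2\pi T))$. Up to sign, $X'$ is then the imaginary or the real part of $Z_2$, respectively, and $|X''|\le|Z_3|$. Let
$[v_0,v_1]=2\pi T\,I$ and $\bar X=\max(-a,\min(X,a))$. Almost everywhere $\bar X'=X'\Chi_{\{|X|\le a\}}$. Integration by parts gives
\begin{align*}
\int_{v_0}^{v_1}|X'|^{p+1}\Chi_{\{|X|\le a\}}\,\d v
&=\int_{v_0}^{v_1}|X'|^{p-1}X'\,\bar X'\,\d v\\
&\le a\Big(|X'(v_0)|^p+|X'(v_1)|^p+p\int_{v_0}^{v_1}|X'|^{p-1}|X''|\,\d v\Big)\,.
\end{align*}
By \eqref{Pr.1} and H\"older's inequality, the mean of the right side is at most $C\kappa a(1+v_1-v_0)$. It remains to add the two
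choices of $X$ and to divide by $2\pi T$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{Ap} Applebaum, D. (2009). {\it L\'evy Processes and Stochastic Calculus}, 2nd ed. Cambridge University Press.

\bibitem{AJ} Asin, N. and Johannes, J. (2016). Adaptive non-parametric estimation in the presence of dependence. arXiv:1602.00531.

\bibitem{BCV} Baraud, Y., Comte, F. and Viennet, G. (2001). Adaptive estimation in autoregression or $\beta$-mixing regression via
model selection. {\it Ann. Statist.} {\bf 29}, 839--875.

\bibitem{BBP} Barbu, V. S., Beltaief, S. and Pergamenshchikov, S. (2019). Robust adaptive efficient estimation for semi-Markov
nonparametric regression models. {\it Stat. Inference Stoch. Process.} {\bf 22}, 187--231.

\bibitem{Bj} Bj\"orklund, M. (2026). Randomized spectral inference for hyperuniformity. arXiv:2609.27961.

\bibitem{BL} Brown, L. D. and Low, M. G. (1996). A constrained risk inequality with applications to nonparametric functional
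estimation. {\it Ann. Statist.} {\bf 24}, 2524--2535.

\bibitem{CDM} Caron Parte, E., Dedecker, J. and Michel, B. (2026). Choosing the penalty in nonparametric regression: short and
long-range dependence. arXiv:2609.29231.

\bibitem{CT} Cavalier, L. and Tsybakov, A. B. (2001). Penalized blockwise Stein's method, monotone oracles and sharp adaptive
estimation. {\it Math. Methods Statist.} {\bf 10}, 247--282.

\bibitem{EP} Efromovich, S. Yu. and Pinsker, M. S. (1984). A learning algorithm for nonparametric filtering.
{\it Automat. Remote Control} {\bf 45}, 1434--1440.

\bibitem{Gr} Grafakos, L. (2014). {\it Modern Fourier Analysis}, 3rd ed. Springer.

\bibitem{HW} Hardy, G. H. and Wright, E. M. (1979). {\it An Introduction to the Theory of Numbers}, 5th ed. Oxford University Press.

\bibitem{He} Helson, H. (2006). Hankel forms and sums of random variables. {\it Studia Math.} {\bf 176}, 85--92.

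\bibitem{KP1} Konev, V. and Pergamenshchikov, S. (2009). Non-parametric estimation in a semimartingale regression model. Part 1.
Oracle inequalities. arXiv preprint, September 2009.

\bibitem{KP2} Konev, V. and Pergamenshchikov, S. (2009). Nonparametric estimation in a semimartingale regression model. Part 2.
Robust asymptotic efficiency. arXiv:0909.3150.

\bibitem{KP4} Konev, V. and Pergamenshchikov, S. (2010). General model selection estimation of a periodic regression with a Gaussian
noise. {\it Ann. Inst. Statist. Math.} {\bf 62}, 1083--1111.

\bibitem{KP3} Konev, V. and Pergamenshchikov, S. (2012). Efficient robust nonparametric estimation in a semimartingale regression
model. {\it Ann. Inst. Henri Poincar\'e Probab. Stat.} {\bf 48}, 1217--1244.

\bibitem{Lep} Lepski, O. V. (1990). On a problem of adaptive estimation in Gaussian white noise. {\it Theory Probab. Appl.}
{\bf 35}, 454--466.

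\bibitem{Le} Lerasle, M. (2011). Optimal model selection for density estimation of stationary data under various mixing conditions.
{\it Ann. Statist.} {\bf 39}, 1852--1877.

\bibitem{PW} Peligrad, M. and Wu, W. B. (2010). Central limit theorem for Fourier transforms of stationary processes.
{\it Ann. Probab.} {\bf 38}, 2009--2022.

\bibitem{Pi} Pinsker, M. S. (1980). Optimal filtration of square-integrable signals in Gaussian noise.
{\it Problems Inform. Transmission} {\bf 16}, 120--133.

\bibitem{Ru} Rudin, W. (1960). Trigonometric series with gaps. {\it J. Math. Mech.} {\bf 9}, 203--227.

\bibitem{Th} Thomson, D. J. (1982). Spectrum estimation and harmonic analysis. {\it Proc. IEEE} {\bf 70}, 1055--1096.

\end{thebibliography}

\end{document}
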